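# Penalty and signal thresholds for the BIC tuning parameter selector with generalised degrees of freedom

Claude

*Autonomous unpublished manuscript*

## Summary

Wang, Li & Tsai (2007) tuned the smoothly clipped absolute deviation method by a BIC built on generalised degrees of freedom, and established its consistency for a fixed number of covariates. We study this selector with penalty coefficient $\kappa$ when the number of covariates $d$ and the true model size $d_0$ may diverge. We assume normal errors, bounded sparse eigenvalues and a bound on the fitted model size. The selector is consistent if $\kappa\ge c\log d$ with $c>4$ and every squared standardised nonzero coefficient exceeds a constant multiple of $\kappa^2\log(1+d_0^{1/2}/\kappa)$. This order of signal cannot be reduced, even for orthonormal designs. For standardised covariates and strong signals, and under further growth conditions, we find the limiting probability of correct selection. In that setting the original BIC is consistent if and only if $d=o\{n^{1/4}(\log n)^{1/2}\}$. Extensions to nonnormal errors are given.

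*Some key words*: BIC; Generalised degrees of freedom; High-dimensional regression; Selection consistency; Smoothly clipped absolute deviation.

## 1. Introduction

A penalised regression method recovers the true model only if its tuning parameter is well chosen. It is therefore useful to know how many covariates, and how weak a signal, a given selector can tolerate.

For the smoothly clipped absolute deviation or SCAD method of Fan & Li (2001), Wang et al. (2007) proposed a BIC that measures complexity by the trace of a ridge-type hat matrix. Their main theorem gives consistency when $d$ is fixed. Zhang et al. (2010) treated penalised likelihood, again with $d$ fixed.

Later work allows $d$ to grow, but replaces the trace by the number of nonzero coefficients (Wang et al., 2009; Kim et al., 2012). The closest results are those of Fan & Tang (2013, Theorem 3) and Wang et al. (2013, Theorem 3.5). For normal errors, both require $\kappa/\log d\to\infty$. The former needs a squared standardised signal of larger order than $d_0\kappa$, and the latter needs one of order $n$. These conditions are only sufficient. They also do not cover the original selector, because the trace can be much smaller than the count.

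We determine the penalty and the signal that the original selector needs, for normal errors and designs with bounded sparse eigenvalues. Under the growth conditions of §3.1, the critical penalty is $4\log d-2\log\log d$. The critical squared standardised signal has order $\kappa^2\log(1+d_0^{1/2}/\kappa)$ in the worst case. With $\kappa=\log n$, the selector thus breaks down near $d=n^{1/4}$, well before the value $n^{1/2}$ associated with best-subset BIC (Chen & Chen, 2008).

## 2. The Smoothly Clipped Absolute Deviation Method

Let

$$Y=X\beta+\epsilon, \tag{2.1}$$

where $X$ is a nonrandom $n\times d$ matrix with columns $X_j$, and the errors have mean zero and variance $\sigma^2$. The SCAD objective function is

$$\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^dp_\lambda(|\beta_j|), \tag{2.2}$$

where $p_\lambda(0)=0$, $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$ is fixed.

Since $d$ may exceed $n$, interpolating fits must be excluded. For each $\lambda\ge0$, we let $\hat\beta_\lambda$ be any global minimiser of (2.2) among vectors with at most $K$ nonzero entries. We allow $K\ge d$, in which case there is no constraint. No convexity is assumed.

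Write $\mathcal S_\lambda$ for the support of $\hat\beta_\lambda$, and $\mathrm{SSE}_\lambda=\|Y-X\hat\beta_\lambda\|^2$. The generalised degrees of freedom are

$$\mathrm{DF}_\lambda=\mathrm{tr}\{X_{\mathcal S_\lambda}(X_{\mathcal S_\lambda}'X_{\mathcal S_\lambda}+n\Sigma_\lambda)^{-1}X_{\mathcal S_\lambda}'\},\qquad \Sigma_\lambda=\mathrm{diag}\{p'_\lambda(|\hat\beta_{\lambda j}|)/|\hat\beta_{\lambda j}|:j\in\mathcal S_\lambda\}.$$

The selected model $\hat{\mathcal S}$ is obtained by minimising, over all $\lambda\ge0$,

$$\mathrm{BIC}_\lambda=\log(\mathrm{SSE}_\lambda/n)+\kappa\,\mathrm{DF}_\lambda/n. \tag{2.3}$$

The choice $\kappa=\log n$ gives the selector of Wang et al. (2007).

An orthonormal design shows why the trace needs its own analysis. If a covariate with standardised score $y$ retains a fraction $t$ of its least squares coefficient, it changes $n\mathrm{BIC}_\lambda$ by about $\kappa t-(2t-t^2)y^2$. For small $t$ this is negative as soon as $y^2>\kappa/2$, so the penalty is in effect halved. The same calculation underlies the known link between trace-based criteria and the nonnegative garrote (Bühlmann & Yu, 2006; Xiong, 2010).

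For such a design, $\mathrm{DF}_\lambda$ is continuous in $\lambda$ while $|\mathcal S_\lambda|$ jumps. The approximation of one by the other in the proof of Lemma 4 of Wang et al. (2007) therefore cannot hold uniformly in $\lambda$. Our arguments do not use it.

## 3. Theoretical Results

### 3.1. Notation and conditions

Let $\mathcal S_T$ be the support of $\beta$, with size $d_0\ge1$, and let $\beta_{\min}=\min_{j\in\mathcal S_T}|\beta_j|$. The quantities $X$, $\beta$, $d$, $d_0$, $K$ and $\kappa$ may depend on $n$. Let $\Omega_-$, $\Omega_0$ and $\Omega_+$ be the sets of $\lambda$ for which $\mathcal S_\lambda\not\supset\mathcal S_T$, $\mathcal S_\lambda=\mathcal S_T$ and $\mathcal S_\lambda\supsetneq\mathcal S_T$, respectively.

We write $\hat{\mathcal S}=\mathcal S_T$ if every $\lambda\notin\Omega_0$ has a larger BIC value than some point of $\Omega_0$. Similarly, $\hat{\mathcal S}\supset\mathcal S_T$ means that every $\lambda\in\Omega_-$ has a larger value than some point outside $\Omega_-$. When (2.3) attains its minimum, these statements say that every minimiser has the property in question.

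Define

$$m_n=(d-d_0)\,\mathrm{pr}(\chi_1^2>\kappa/2),\qquad \psi_n=\kappa^2\log(1+d_0^{1/2}/\kappa).$$

For $\kappa\ge1$,

$$\kappa\log(1+d_0^{1/2})\le\psi_n\le\kappa d_0^{1/2}. \tag{3.1}$$

*Condition 1.* There are constants $0<c_1\le1\le c_2$ such that the eigenvalues of $X_{\mathcal S}'X_{\mathcal S}/n$ lie in $[c_1,c_2]$ whenever $|\mathcal S|\le2K$.

*Condition 2.* We have $\kappa\to\infty$, $d_0=o(K)$ and $K\kappa=o(n)$.

*Condition 3.* The errors are independent $N(0,\sigma^2)$ variables.

*Condition 4.* We have $n\beta_{\min}^2/\sigma^2\ge C_0\psi_n$, where $C_0=C_0(a,c_1,c_2)$ is specified in Lemma 4.

*Condition 5.* Every column satisfies $\|X_j\|^2=n$. Moreover, $d\to\infty$, $d_0\log d=o(d)$, $d_0\log d+(\log d)^4=o(K)$ and $K\kappa^2=o(n)$.

Condition 1 is the sparse Riesz condition of Zhang & Huang (2008). When $\kappa$ has order $\log d$, Condition 2 can be met whenever $d_0\log d=o(n)$. Condition 5 is used only for the exact penalty threshold, and for such $\kappa$ it permits $\log d=o(n^{1/6})$.

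In the lemmas and in the Appendix we use *standard units*: $X$, $Y$, $\beta$ and $\lambda$ are replaced by $X/n^{1/2}$, $Y/\sigma$, $n^{1/2}\beta/\sigma$ and $n^{1/2}\lambda/\sigma$. This leaves the selector unchanged. The errors then have unit variance, and (2.2) is proportional to

$$Q_\lambda(\beta)=\tfrac12\|Y-X\beta\|^2+\sum_jp_\lambda(|\beta_j|).$$

Let $P_{\mathcal S}$ be the projection on to the columns of $X_{\mathcal S}$, and let $P=P_{\mathcal S_T}$. Let $\beta^o$ be the oracle least squares estimator, $r_0=Y-X\beta^o=(I-P)\epsilon$ and $R=\|r_0\|^2$. Put $\mathrm{BIC}_{\mathcal S_T}=\log(R/n)+\kappa d_0/n$, and define

$$z=\max_{j\notin\mathcal S_T}|X_j'r_0|,\qquad b=\max_{B\cap\mathcal S_T=\emptyset,\ 1\le|B|\le K}\frac{r_0'(P_{\mathcal S_T\cup B}-P)r_0}{|B|}.$$

An empty maximum is zero.

### 3.2. The overfitting effect of a light penalty

The statistic $z$ will give a sufficient condition for overfitting, and $b$ a sufficient condition for avoiding it. We first show that they have the same limit. Define $\tau>0$ by $(d-d_0)\mathrm{pr}(\chi_1^2>\tau^2)=1$.

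**Lemma 1.** *Under Conditions 1–3 and 5, both $z^2-\tau^2$ and $b-\tau^2$ have limiting distribution function $\exp(-e^{-x/2})$. Hence, for any $\eta_n=o_p(1)$, both $\mathrm{pr}(z^2\le\kappa/2+\eta_n)$ and $\mathrm{pr}(b\le\kappa/2+\eta_n)$ equal $e^{-m_n}+o(1)$.*

With $L=\kappa+\log d$, we call the signal *strong* if, in the original units,

$$\frac{n\beta_{\min}^2}{\sigma^2(KL+d_0L^3)}\to\infty. \tag{3.2}$$

**Lemma 2.** *Under Conditions 1–3 and 5 and (3.2), there are constants $\eta_n\to0$ for which the following holds with probability tending to one. We have $\hat{\mathcal S}\supset\mathcal S_T$, and if $z^2>\kappa R/(2n)+\eta_n$, then some $\lambda\in\Omega_+$ satisfies $\mathrm{BIC}_\lambda<\inf_{\lambda'\in\Omega_0}\mathrm{BIC}_{\lambda'}$.*

Since $R\sim\chi^2_{n-d_0}$, Condition 5 gives $\kappa R/n=\kappa+o_p(1)$. The two lemmas therefore yield our first theorem.

**Theorem 1.** *If Conditions 1–3 and 5 and (3.2) hold, then $\mathrm{pr}(\hat{\mathcal S}\supset\mathcal S_T)\to1$ and*

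$$\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)\le e^{-m_n}+o(1).$$

### 3.3. The underfitting effect of a weak signal

Shrinking a large coefficient slightly lowers $\mathrm{DF}_\lambda$ to first order, but raises $\mathrm{SSE}_\lambda$ only to second order. Many large coefficients can therefore draw $\lambda$ upwards until a smaller one is deleted.

**Theorem 2.** *Suppose that $X'X=nI$, that $K\ge d$, and that Conditions 2 and 3 hold. There is a constant $c_0=c_0(a)>0$, and there are coefficient vectors with $d_0$ nonzero entries and $n\beta_{\min}^2/\sigma^2\ge c_0\psi_n$, for which $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)\to0$.*

Thus only the constant in Condition 4 can be improved.

### 3.4. Consistency of BIC

We now match Theorems 1 and 2. For $h>0$, the function

$$F(x)=\Big[\sum_{j\in\mathcal S_T}\min\{(x-|\beta^o_j|)_+,h\}^2\Big]^{1/2}$$

gives a smoothed measure of how many oracle coefficients lie below $x$. The next lemma is deterministic.

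**Lemma 3.** *Under Condition 1, there is a constant $M=M(a,c_1,c_2)\ge2$ with the following property. Suppose that $K\ge Md_0$, $4\kappa d_0\le n$, $0<R\le2n$ and*

$$b\le\frac{\kappa R}{2(n+\kappa K)}. \tag{3.3}$$

*Suppose also that some $\mu,h>0$ satisfy*

$$\min_{j\in\mathcal S_T}|\beta_j^o|\ge\mu\ge Mh,\qquad h\mu\ge M\kappa,\qquad F(x+h)\le2F(x)+\mu\quad\text{for all }x. \tag{3.4}$$

*Then some $\lambda$ has $\hat\beta_\lambda=\beta^o$ and $\mathrm{BIC}_\lambda=\mathrm{BIC}_{\mathcal S_T}$, and every $\lambda\notin\Omega_0$ has $\mathrm{BIC}_\lambda>\mathrm{BIC}_{\mathcal S_T}$. The last inequality also holds at every stationary point of (2.2) whose support differs from $\mathcal S_T$ and has size at most $K$.*

The last part of (3.4) prevents too many oracle coefficients from clustering in a short interval. Normal noise spreads them out, whatever the true coefficients may be.

**Lemma 4.** *Let $C_0=64c_2M^2$, $\mu=(C_0\psi_n)^{1/2}/2$ and $h=M\kappa/\mu$. Under Conditions 1–4, (3.4) holds with probability tending to one.*

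These lemmas lead to our main result.

**Theorem 3.** *Suppose that Conditions 1–3 hold.*

*(a) If Condition 4 holds and $\kappa\ge c\log d$ for a constant $c>4$, then $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)\to1$.*

*(b) If Conditions 4 and 5 hold, then $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)\ge e^{-m_n}+o(1)$. If (3.2) holds as well, then*

$$\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)=\exp\{-(d-d_0)\,\mathrm{pr}(\chi_1^2>\kappa/2)\}+o(1).$$

*(c) Under Condition 5, the selector is consistent for all coefficient sequences with support $\mathcal S_T$ that satisfy Condition 4 if and only if*

$$\kappa-4\log d+2\log\log d\to\infty.$$

The limit in (b) does not depend on $a$ or on the correlations among the covariates. For the original selector it takes the following form.

**Corollary 1.** *Let $\kappa=\log n$, and minimise (2.2) without constraint. Suppose that Condition 3 holds, that $\|X_j\|^2=n$ for all $j$, and that the eigenvalues of $X'X/n$ lie in $[c_1,c_2]$. Suppose also that $\beta_{\min}/\sigma$ is bounded away from zero, and that $d\le n^{1-\eta}$ and $d_0\le n^{1/4-\eta}$ for some $\eta>0$. Then*

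$$\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)=\exp\left\{-\frac{2(d-d_0)}{n^{1/4}(\pi\log n)^{1/2}}\right\}+o(1).$$

*In particular, the selector is consistent if and only if $d=o\{n^{1/4}(\log n)^{1/2}\}$.*

*Remark 1.* By the last assertion of Lemma 3, the lower bounds in Theorem 3 do not need global optimisation. They hold for any collection of stationary points, each with at most $K$ nonzero entries, that contains the oracle estimator with probability tending to one.

*Remark 2.* We always have $\mathrm{DF}_\lambda\le|\mathcal S_\lambda|$, with equality at the oracle estimator. The lower bounds therefore also hold when (2.3) uses the count. For SCAD under Conditions 1–3, they replace the requirement $\kappa/\log d\to\infty$ of Fan & Tang (2013) by $\kappa\ge c\log d$, and their signal order $d_0\kappa$ by $\psi_n$. If $\kappa$ has order $\log d$, then $\psi_n=O\{(\log d)^3\}$ for every $d_0$. We claim sharpness only for the trace. Criteria applied to least squares fits of subsets can succeed with signals of order $\log d+\log n$; see Zhang et al. (2026).

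## 4. Nonnormal Errors

Because Lemma 3 is deterministic, it also applies without Condition 3.

**Theorem 4.** *Let the errors be independent, with a common distribution that does not depend on $n$ and has mean zero and variance $\sigma^2>0$.*

*(a) Suppose that Conditions 1 and 2 hold and that $n\beta_{\min}^2/\sigma^2\ge C_0\kappa d_0^{1/2}$. Then $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T)\to1$ in each of the following cases:*

*(i) $d=o(\kappa)$;*

*(ii) for constants $\nu$ and $c>4$, we have $E\exp(t\epsilon_1)\le\exp(\nu^2\sigma^2t^2/2)$ for all $t$, and $\kappa\ge c\nu^2\log d$.*

*(b) Suppose that $X$ is random and independent of $\epsilon$, and that $OX$ has the same distribution as $X$ for every orthogonal matrix $O$. If Condition 1 holds with probability tending to one, then Theorems 1 and 3 hold without Condition 3, with $2C_0$ in place of $C_0$.*

Conditioning on $X$ in (a)(i) gives the conclusion of Theorem 2 of Wang et al. (2007) for a nonempty true model and errors independent of the covariates. Their assumption of a shrinking search interval is not needed. Part (b) covers independent, identically distributed, centred normal covariate vectors, with or without standardisation of the columns. For such covariates, the exact threshold requires only a finite error variance.

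## 5. An Example

Theorems 1 and 2 might suggest that the count should always be preferred to the trace. The following example shows otherwise. Its signals are so weak that the oracle estimator is asymptotically not on the SCAD path.

**Proposition 1.** *Let $X'X=nI$, $d=\lfloor n^{1/2}\rfloor\le K$, $d_0=\lfloor(\log n)^2\rfloor$ and $a=3.7$. Let every nonzero coefficient equal $3\sigma(2\log d/n)^{1/2}$, and assume Condition 3. Then (2.3) with $\kappa=8\log d$ is consistent. In contrast, with probability tending to one, there is no $\kappa'\ge0$ for which $\log(\mathrm{SSE}_\lambda/n)+\kappa'|\mathcal S_\lambda|/n$ selects $\mathcal S_T$.*

Lowering $\lambda$ improves the fit by reducing the shrinkage of the true coefficients. The trace charges for this improvement, whereas the count does not.

## 6. Discussion

The penalty threshold is exact under Condition 5, but the signal threshold is determined only up to a constant factor. It is also a worst-case threshold, and particular coefficient patterns need less, as §5 shows. Our negative results concern the minimisers defined in §2 with a continuous search over $\lambda$; a coarse grid may behave differently. We have not treated partially linear or generalised linear models.

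## Appendix

### Proofs

*Preliminary bounds.* We use standard units and write $S=\mathcal S_T$. Unless stated otherwise, $C$ denotes a constant that depends only on $(a,c_1,c_2)$ and may change between occurrences. Put

$$\rho=(c_2/c_1)^{1/2},\qquad\theta=\min\big[1/(2a),\ c_1/\{16\rho(a+1)^{1/2}\}\big].$$

The penalty is concave, equals $\lambda t$ for $t\le\lambda$, and equals its maximum $(a+1)\lambda^2/2$ for $t\ge a\lambda$. We use $\log(1+x)\ge\min(x,1)/2$ for $x\ge0$, and the Chernoff bound

$$\mathrm{pr}(\chi_k^2>kx)\le(xe^{1-x})^{k/2}\qquad(x\ge1). \tag{A1}$$

Let $\hat\beta$ be either $\hat\beta_\lambda$ or a stationary point of $Q_\lambda$. Let its support be $A$, with $|A|\le K$, and let $r=Y-X\hat\beta$. Differentiation in the nonzero coordinates gives

$$X_A'r=W\hat\beta_A,\qquad W=\mathrm{diag}(w_j),\quad w_j=p_\lambda'(|\hat\beta_j|)/|\hat\beta_j|. \tag{A2}$$

Define

$$B=A\setminus S,\quad\gamma=\hat\beta_B,\quad\delta=\hat\beta-\beta^o,\quad\tilde X=(I-P)X,$$

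$$u=\tilde X_B\gamma,\quad v=PX\delta,\quad\Delta=\|X\delta\|,\quad N=r_0'u.$$

Then $r=r_0-u-v$, $Pr=-v$ and $\Delta^2=\|u\|^2+\|v\|^2\ge c_1\|\delta\|^2$. Moreover,

$$\mathrm{SSE}=R-2N+\Delta^2,\qquad|N|\le z\|\gamma\|_1,\qquad N^2\le bK\Delta^2,\qquad z^2\le c_2b. \tag{A3}$$

The quantity to be studied is

$$T=n(\mathrm{BIC}-\mathrm{BIC}_{\mathcal S_T})=n\log(\mathrm{SSE}/R)+\kappa(\mathrm{DF}-d_0).$$

With $G=X_A'X_A+W$, we have $\mathrm{DF}=\sum_{j\in A}\pi_j$, where $\pi_j=1-w_j(G^{-1})_{jj}$. Since $G\succeq c_1I+W$ and $(G^{-1})_{jj}\ge1/G_{jj}$,

$$\frac{c_1}{c_1+w_j}\le\pi_j\le\frac{\|X_j\|^2}{\|X_j\|^2+w_j}. \tag{A4}$$

Let

$$H=\tilde X_B(\tilde X_B'\tilde X_B+W_B)^{-1}\tilde X_B',\qquad D=\mathrm{tr}(H)\in[0,K].$$

The ridge hat matrix of $X_{S\cap A}$ with weights $W_{S\cap A}$ is bounded above by $P$. Hence the Schur complement of the $S\cap A$ block in $G$ is at least $\tilde X_B'\tilde X_B+W_B$. It follows that $\sum_{j\in B}\pi_j\ge D$.

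Now let $0<\mu\le\min_{j\in S}|\beta^o_j|$, and put

$$q=|\{j\in S:|\hat\beta_j|\le\mu/2\}|,\qquad\mathcal E=\{j\in S:\mu/2<|\hat\beta_j|<a\lambda\}.$$

Then $q\le4\Delta^2/(c_1\mu^2)$. For $j\in\mathcal E$, (A2) and (A4) give $1-\pi_j\le2|X_j'r|/(c_1\mu)$. The indices of $S$ that are neither counted by $q$ nor in $\mathcal E$ have $\pi_j=1$. Also $\|X_S'r\|=\|X_S'v\|\le c_2^{1/2}\Delta$. Thus $\ell=d_0-\sum_{j\in S\cap A}\pi_j$ satisfies

$$\mathrm{DF}\ge d_0+D-\ell,\qquad\ell\le\min\{d_0,\ C\Delta^2/\mu^2+C|\mathcal E|^{1/2}\Delta/\mu\}. \tag{A5}$$

The definition of $\theta$ shows that

$$\lambda\le\theta\mu\quad\text{implies}\quad a\lambda\le\mu/2,\quad\mathcal E=\emptyset,\quad(a+1)q\lambda^2/c_1\le\Delta^2/(64\rho^2). \tag{A6}$$

Finally, we need an oracle property of a familiar kind; compare Zhang & Zhang (2012):

$$z\le c_1\theta\mu/4\quad\text{implies}\quad\hat\beta_{\theta\mu}=\beta^o\ \text{ and }\ T=0\text{ at }\lambda=\theta\mu. \tag{A7}$$

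To see this, take $\lambda=\theta\mu$. Then $z|\gamma_j|\le p_\lambda(|\gamma_j|)$ if $|\gamma_j|\le\lambda$, and $z|\gamma_j|\le c_1\gamma_j^2/4$ otherwise. By (A3) and (A6),

$$0\ge Q_\lambda(\hat\beta_\lambda)-Q_\lambda(\beta^o)\ge\frac{\Delta^2}2-z\|\gamma\|_1+\sum_{j\in B}p_\lambda(|\gamma_j|)-\frac{(a+1)q\lambda^2}2\ge\frac{\Delta^2}8.$$

Hence $\delta=0$. Then $W=0$ and $T=0$.

*Proof of Lemma 1.* Let $\Lambda=\log d$ and $d_1=d-d_0$. Fix $x$ and put $y=\tau^2+x$; constants in this proof may depend on $x$. The normal tail formula gives

$$\tau^2\sim2\Lambda,\qquad d_1\mathrm{pr}(\chi_1^2>y)\to e^{-x/2},\qquad d_1e^{-y/2}=O(\Lambda^{1/2}).$$

For $j\notin S$, the variables $Z_j=\tilde X_j'\epsilon/\|\tilde X_j\|$ are standard normal. Let $\Gamma$ be their correlation matrix and $Z_*^2=\max_jZ_j^2$. We have $c_1\le\|\tilde X_j\|^2\le1$. For $|B|\le K$, the submatrix $\Gamma_B$ has eigenvalues in $[c_1,c_2/c_1]$, and

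$$r_0'(P_{S\cup B}-P)r_0=Z_B'\Gamma_B^{-1}Z_B\sim\chi^2_{|B|}.$$

In particular, $|\Gamma_{jk}|\le1-c_1$ for $j\ne k$.

Put $\eta=\max(\Lambda^{-3},K^{-1/4}\Lambda^{-1})$, so that $\eta\Lambda^2\to0$ and $\eta^2K\to\infty$. Call distinct $j$ and $k$ neighbours if $|\Gamma_{jk}|>\eta$. Each row of a principal submatrix of order at most $K$ has squared norm at most $C$. Since $\eta^2K\to\infty$, each index has at most $C/\eta^2\le C\Lambda^6$ neighbours.

*Step 1: The limit of $Z_*^2$.* The two-sided normal comparison inequality (Leadbetter et al., 1983, Theorem 11.1.2) states that

$$\big|\mathrm{pr}(Z_*^2\le y)-\{\mathrm{pr}(\chi_1^2\le y)\}^{d_1}\big|\le C\sum_{j<k}|\Gamma_{jk}|\exp\{-y/(1+|\Gamma_{jk}|)\},$$

where $C$ depends only on an upper bound, smaller than one, for the $|\Gamma_{jk}|$. Pairs that are not neighbours contribute $O(d_1^2\eta e^{-y+y\eta})=O(\eta\Lambda)$. Neighbours contribute $O\{d_1\Lambda^6(\Lambda/d_1^2)^{1/(2-c_1)}\}$. Both terms tend to zero, so $Z_*^2-\tau^2$ has the stated limit.

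*Step 2: The limit of $z^2$.* Choose $\eta'>0$ with $\eta'\Lambda\to0$ and $d_0/\eta'=o\{\min(K,d)\}$. For $|B|\le K$,

$$\sum_{j\in B}\|PX_j\|^2=\mathrm{tr}(PX_BX_B')\le c_2d_0.$$

Hence at most $c_2d_0/\eta'=o(d_1)$ indices have $\|PX_j\|^2>\eta'$. For every fixed $x$, the probability that one of these has $Z_j^2>y$ tends to zero. By Step 1, the maximum is therefore attained at another index with probability tending to one. On that event $(1-\eta')Z_*^2\le z^2\le Z_*^2$. Thus $z^2=Z_*^2+o_p(1)$.

*Step 3: The limit of $b$.* Clearly $b\ge Z_*^2$. Let $k_0=\eta^{-1/2}$, so that $k_0/\Lambda\to\infty$ and $k_0\eta\Lambda\to0$. By (A1), the probability that some $B$ with $k_0<|B|\le K$ has $Z_B'\Gamma_B^{-1}Z_B>|B|y$ is at most

$$\sum_{k>k_0}(ed_1/k)^k(ye^{1-y})^{k/2}\le\sum_{k>k_0}(C\Lambda/k)^k\to0.$$

A connected set of size $k\ge2$ in the neighbour graph is covered by a walk of length $2k-2$. There are therefore at most $(Cd^{1/2}\Lambda^{12})^k$ such sets. By (A1), the probability that a connected set $B$ with $2\le|B|\le K$ has $Z_B'\Gamma_B^{-1}Z_B>3|B|\Lambda/2$ is at most

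$$\sum_{k\ge2}(Cd^{-1/4}\Lambda^{13})^k\to0.$$

Since $Z_*^2/\Lambda\to2$ in probability, with probability tending to one every connected set of size at most $K$, including each singleton, satisfies $Z_B'\Gamma_B^{-1}Z_B\le|B|Z_*^2$.

For $|B|\le k_0$, let $\Gamma_B^0$ be the block diagonal part of $\Gamma_B$ given by the connected components of $B$. Then $\Gamma_B^0\succeq c_1I$, and $\Gamma_B-\Gamma_B^0$ has operator norm at most $k_0\eta$. Consequently,

$$Z_B'\Gamma_B^{-1}Z_B/|B|\le(1-k_0\eta/c_1)^{-1}Z_*^2=Z_*^2+o_p(1),$$

uniformly over these sets. This proves the limit for $b$.

For the last assertion, pass to subsequences along which $\kappa/2-\tau^2\to x\in[-\infty,\infty]$. Along them $m_n\to e^{-x/2}$, and the limiting distribution function is continuous. □

*Proof of Lemma 2.* Take $\mu=\beta_{\min}/2$ and $\eta_n=(d_0L^3/\mu^2)^{1/4}$. By normal tail bounds and Lemma 1, with probability tending to one,

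$$\min_{j\in S}|\beta_j^o|\ge\mu,\qquad n/2\le R\le2n,\qquad z^2\le b\le3L.$$

We work on this event, with $n$ large. By (A7), some point of $\Omega_0$ has $T=0$.

*Case 1: Underfitted model.* Here $\Delta^2\ge c_1\mu^2$. By (3.2) and (A3), $2N\le\Delta^2/2$. Therefore $T\ge\min(\Delta^2/8,n/2)-\kappa d_0>0$. This proves that $\hat{\mathcal S}\supset S$.

*Case 2: True model.* Here $N=0$, so $T\ge\min(\Delta^2/4,n/2)-\kappa\ell$. If the minimum is $n/2$, this is positive. Otherwise, (A5) gives $T\ge\Delta^2/8-C\kappa d_0^{1/2}\Delta/\mu$. Thus

$$\inf_{\Omega_0}T\ge-C\kappa^2d_0/\mu^2\ge-C\eta_n^4/L. \tag{A8}$$

*Case 3: Overfitted model.* Set $\lambda=\{\kappa R/(2n)\}^{1/2}$ and suppose that $z^2>\lambda^2+\eta_n$. Add to $\beta^o$ the covariate that attains $z$, with a coefficient of size $z-\lambda$ and the sign of its score. Since $\|X_j\|=1$ and $p_\lambda(t)\le\lambda t$, comparison with this vector gives

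$$Q_\lambda(\hat\beta_\lambda)\le Q_\lambda(\beta^o)-(z-\lambda)^2/2. \tag{A9}$$

By (A3), $\Delta^2\le2(bK)^{1/2}\Delta+(a+1)d_0\lambda^2$. Hence $\Delta^2=O(KL)=o(\mu^2)$ and $q=0$. As $a\lambda\le\mu/2$, the two vectors in (A9) have the same penalty on $S$. Writing $\Pi=\sum_{j\in B}p_\lambda(|\gamma_j|)$, we obtain

$$R-\mathrm{SSE}\ge(z-\lambda)^2+2\Pi.$$

For $j\in B$, (A4) gives $\pi_j\le\min(1,|\gamma_j|/\lambda)\le p_\lambda(|\gamma_j|)/\lambda^2$. Thus $\mathrm{DF}-d_0\le\Pi/\lambda^2$. Since $\kappa/\lambda^2=2n/R$ and $z+\lambda\le3L^{1/2}$,

$$T\le-\frac nR\{(z-\lambda)^2+2\Pi\}+\frac{\kappa\Pi}{\lambda^2}=-\frac nR(z-\lambda)^2\le-\frac{\eta_n^2}{18L}.$$

For large $n$ this is below the bound in (A8). Since $q=0$, it follows that $\lambda\in\Omega_+$. □

*Proof of Theorem 2.* Let $y_j=X_j'Y=\beta_j+\xi_j$, where the $\xi_j$ are independent standard normal variables. The SCAD thresholding rule (Fan & Li, 2001) shrinks $|y_j|$ by

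$$s_j=\min\{|y_j|,\ \lambda,\ (a\lambda-|y_j|)_+/(a-2)\}.$$

Consequently,

$$\mathrm{SSE}=\|Y\|^2-\sum_jy_j^2+\sum_js_j^2,\qquad\mathrm{DF}=\sum_j(1-s_j/|y_j|). \tag{A10}$$

Take $S=\{1,\ldots,d_0\}$ and $\beta_1=\mu$, where $\mu^2=\max(c_0\psi_n,\kappa/16)$ and $c_0\le1/16$ is chosen below. By (3.1), with probability tending to one, $\max_{j\in S}|\xi_j|<\mu$ and $R\ge n/2$. We work on this event. We may assume that $\Omega_0$ is nonempty, since otherwise selection fails. Every $\lambda\in\Omega_0$ satisfies $z\le\lambda<y_1<2\mu$. For all $\lambda\ge z$,

$$T=n\log\Big(1+\sum_{j\in S}s_j^2/R\Big)-\kappa\sum_{j\in S}s_j/|y_j|. \tag{A11}$$

*Case 1: $\mu^2=\kappa/16$.* Set $\beta_j=\mu$ throughout $S$. For $0\le s_j\le y_j$, the derivative of (A11) in $s_j$ is at most $4y_j-\kappa/y_j<0$. The empty model, for which every $s_j=y_j$, therefore beats every point of $\Omega_0$.

*Case 2: $\mu^2=c_0\psi_n>\kappa/16$.* By (3.1), $d_0\ge2$. Choose $\Theta=\Theta(a)$ so large that

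$$\Theta-1\ge2a,\qquad a(\Theta-1)\ge2(\Theta+1),\qquad\alpha=\frac{a-2}{2(\Theta+1)}\le\frac1{16}.$$

Set $\beta_j=\Theta\mu$ for $2\le j\le d_0$. On $\Omega_0$ these coordinates have $s_j=0$, so $T>-\kappa>-16\mu^2$.

Now take $\lambda=(\Theta\mu+x)/a$, where $|x|\le\mu$. Then $\lambda\ge2\mu$, so $\lambda\in\Omega_-$ and (A11) applies. For $2\le j\le d_0$ we have $2\lambda\le y_j\le(\Theta+1)\mu$, and hence $s_j=U_j/(a-2)$ with $U_j=(x-\xi_j)_+$. Putting $\omega=\alpha\kappa/\mu\le\mu$, we obtain

$$T\le8\mu^2-\frac{2V}{(a-2)^2},\qquad V=\sum_{j=2}^{d_0}U_j(\omega-U_j).$$

It suffices to find a nonrandom $x$ for which $V>12(a-2)^2\mu^2$ with probability tending to one.

If $\omega\ge4$, take $x=\omega/2$. Then $U_j(\omega-U_j)\ge\omega^2/4-\xi_j^2$. By Chebyshev's inequality, $\sum_{j=2}^{d_0}\xi_j^2\le2(d_0-1)+\mu^2$ with probability tending to one. On that event, (3.1) gives

$$V\ge d_0\omega^2/16-\mu^2\ge\{\alpha^2/(16c_0^2)-1\}\mu^2,$$

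which suffices if $c_0$ is small.

If $\omega<4$, take $x=-t$, where $t=4/\omega>1$. For large $n$, $t=4\mu/(\alpha\kappa)\le\mu$. Let $\zeta=d_0^{1/2}/\kappa$. If $c_0\le\alpha^2/192$, then $12t^2\le\log(1+\zeta)$, and in particular $\zeta>1$.

The normal hazard function exceeds its argument, so $\mathrm{pr}(U_j>s+s')\le e^{-ts}\mathrm{pr}(U_j>s')$ for $s,s'\ge0$. Integration over $s$ and $s'$ gives $EU_j^2\le(2/t)EU_j$. With $\phi$ denoting the standard normal density, it follows that

$$E\{U_j(\omega-U_j)\}\ge(2/t)\,\mathrm{pr}(U_j>1)\ge(2/t)\phi(3t)\ge e^{-6t^2}\ge(1+\zeta)^{-1/2}.$$

The summands of $V$ are independent with bounded variances. Therefore $\mathrm{var}(V)/(EV)^2\le C(1+\zeta)/d_0\le C/\kappa^2\to0$. With probability tending to one,

$$V\ge d_0(1+\zeta)^{-1/2}/4\ge\kappa^2\zeta/8\ge\psi_n/8=\mu^2/(8c_0).$$

This again suffices if $c_0$ is small. □

*Proof of Lemma 3.* The assumptions give $b\le\kappa\le\mu^2/M^2$, so $z\le C\mu/M$. For large $M$, (A7) gives the first assertion. Now let $A\ne S$, so that $\Delta>0$.

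We first write $H$ as an average of projections. This representation of ridge regression is due to Leamer & Chamberlain (1976); see also Dereziński & Mahoney (2021). For $J\subset B$, let

$$\alpha_J=\det(\tilde X_J'\tilde X_J)\prod_{j\in B\setminus J}w_j\Big/\det(\tilde X_B'\tilde X_B+W_B).$$

Expansion of the denominator in the $w_j$ shows that these nonnegative weights sum to one. For any vector $y$, apply the same expansion to the Gram matrix of $(\tilde X_B,y)$ plus $\mathrm{diag}(W_B,0)$. Taking Schur complements gives

$$y'(I-H)y=\sum_J\alpha_J\,y'\{I-(P_{S\cup J}-P)\}y.$$

Thus $H=\sum_J\alpha_J(P_{S\cup J}-P)$ and $D=\sum_J\alpha_J|J|$. In particular, $r_0'Hr_0\le bD$.

By (A2), $\gamma'W_B\gamma=(X_B\gamma)'r=N-\|u\|^2-(X_B\gamma)'v$. Since $\|X_B\gamma\|\le\rho\Delta$,

$$\|u\|^2+\gamma'W_B\gamma\le N+\rho\Delta\|v\|. \tag{A12}$$

The Cauchy–Schwarz inequality gives

$$N^2\le(r_0'Hr_0)(\|u\|^2+\gamma'W_B\gamma)\le bD(N+\rho\Delta\|v\|).$$

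Hence $2N\le bD+N+\rho\Delta\|v\|$, that is,

$$N\le bD+\rho\Delta\|v\|. \tag{A13}$$

We claim that, for sufficiently large $M$,

$$\mathrm{SSE}\ge R-2bD+\Delta^2/2,\qquad\kappa\ell\le\Delta^2/16. \tag{A14}$$

*Case 1: $\lambda\le\theta\mu$.* By (A5) and (A6), $\kappa\ell\le C\Delta^2/M^2$. By (A3) and (A13), it remains to show that $\|v\|\le\Delta/(4\rho)$.

Suppose first that $\hat\beta$ is stationary, as $\hat\beta_\lambda$ is when $|A|<K$. Then $|X_j'r|\le\lambda$ for all $j$, and at most $q$ entries of $X_S'r$ are nonzero. Thus $c_1\|v\|^2\le\|X_S'r\|^2\le q\lambda^2$, and (A6) gives the required bound.

Otherwise $\hat\beta=\hat\beta_\lambda$ and $|A|=K$, so $|B|\ge(M-1)d_0$. Let $J\subset B$ index the $d_0$ smallest $|\gamma_j|$, and put $y=X_J\gamma_J$. Then $\|y\|\le\rho\Delta/(M-1)^{1/2}$.

Set the coordinates in $J$ to zero and refit those in $S$ by least squares. The new vector has at most $K$ nonzero entries, and its residual is $(I-P)(r+y)$. Its penalty on $S$ exceeds that of $\hat\beta$ by at most $(a+1)q\lambda^2/2$. The optimality of $\hat\beta$ therefore gives

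$$0\le2r'y+\|y\|^2-\|Py-v\|^2-2\sum_{j\in J}p_\lambda(|\gamma_j|)+(a+1)q\lambda^2.$$

By (A2) and concavity, $r'y=\sum_{j\in J}|\gamma_j|p'_\lambda(|\gamma_j|)\le\sum_{j\in J}p_\lambda(|\gamma_j|)$. Hence

$$\|v\|\le2\|y\|+\{(a+1)q\}^{1/2}\lambda.$$

By (A6), this is at most $\Delta/(4\rho)$ for large $M$.

*Case 2: $\lambda>\theta\mu$.* For large $M$ we have $z\le C\lambda/M\le\lambda/2$ and $h\le\lambda$. Separating the coordinates with $|\gamma_j|\le\lambda$ from the others, and using (A12), we find that

$$\lambda\|\gamma\|_1\le\gamma'W_B\gamma+\|\gamma\|^2\le z\|\gamma\|_1+C\Delta^2.$$

Thus $N\le z\|\gamma\|_1\le C\Delta^2/M$, which gives the first part of (A14).

We next show that $\mu\le C\Delta$. If $A\not\supset S$, or if some $|\gamma_j|>\lambda$, then $\|\delta\|\ge\theta\mu$. Otherwise there is a $j\in B$ with $|X_j'r|=\lambda$, and then $c_2^{1/2}\Delta\ge|X_j'(r_0-r)|\ge\lambda/2$. The bound holds in either case.

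Define $\hat F$ in the same way as $F$, with $\hat\beta$ in place of $\beta^o$. Then $|\hat F-F|\le\|\delta\|$. For $j\in S\cap A$, the formula for $p'_\lambda$ gives

$$\min\{(a\lambda-|\hat\beta_j|)_+,h\}\le(a-1)p'_\lambda(|\hat\beta_j|)=(a-1)|X_j'r|.$$

For $j\in S\setminus A$, the left-hand side is at most $h\le|\delta_j|$. Hence $\hat F(a\lambda)\le C\Delta$. By (3.4),

$$h|\mathcal E|^{1/2}\le\hat F(a\lambda+h)\le2\hat F(a\lambda)+3\|\delta\|+\mu\le C\Delta.$$

Substitution in (A5) gives $\kappa\ell\le C\{\kappa/\mu^2+\kappa/(h\mu)\}\Delta^2\le C\Delta^2/M$. This completes the proof of (A14).

To conclude, (3.3) implies that $2bK<R$ and $2bn\le\kappa(R-2bK)$. Consequently,

$$n\log(1-2bD/R)\ge-2bnD/(R-2bD)\ge-\kappa D.$$

By (A14), $\mathrm{SSE}/R\ge(1-2bD/R)\{1+\Delta^2/(4n)\}$. Together with (A5), this gives

$$T\ge n\log\{1+\Delta^2/(4n)\}-\kappa\ell\ge\min(\Delta^2/8,n/2)-\min(\Delta^2/16,n/4)>0.\qquad\square$$

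*Proof of Lemma 4.* By (3.1), $\mu\ge Mh$ for large $n$, and $\mu^2/\log(2d_0)\to\infty$. For $j\in S$, the variable $y_j=\mathrm{sign}(\beta_j)\beta_j^o$ is normal, with mean at least $2\mu$ and variance $\sigma_j^2\in[1/c_2,1/c_1]$. With probability tending to one, $y_j=|\beta_j^o|\ge\mu$ for all $j\in S$. We may therefore replace $|\beta_j^o|$ by $y_j$ in the definition of $F$. Put $f(x)=\{EF(x)^2\}^{1/2}$.

The density of $y_j-h$ is at most $e$ times that of $y_j$, except on a half-line. Under the law of $y_j-h$, this half-line has probability $\Phi\{-\sigma_j/h+h/(2\sigma_j)\}$, where $\Phi$ is the standard normal distribution function. This probability is at most $2\exp\{-\sigma_j^2/(8h^2)\}$, by the normal tail bound if $h\le\sigma_j$ and trivially otherwise. Each summand of $F^2$ lies in $[0,h^2]$, so

$$f(x+h)^2\le ef(x)^2+2d_0h^2\exp\{-1/(8c_2h^2)\}.$$

With $\zeta=d_0^{1/2}/\kappa$, we have $h^{-2}=16c_2\log(1+\zeta)$. Since $\zeta/(1+\zeta)\le\log(1+\zeta)$,

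$$f(x+h)\le2f(x)+\frac{2^{1/2}M\kappa^2\zeta}{\mu(1+\zeta)}\le2f(x)+\frac{2^{1/2}M\psi_n}{\mu}\le2f(x)+\frac\mu2. \tag{A15}$$

For each $x$, $F(x)$ is a $c_1^{-1/2}$-Lipschitz function of $\epsilon$. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.6) give

$$\mathrm{pr}\{|F(x)-f(x)|>t+c_1^{-1/2}\}\le2e^{-c_1t^2/2}\qquad(t>0).$$

Both $F$ and $f$ are continuous and nondecreasing, with limits $0$ and $hd_0^{1/2}$. Choose points at which $f$ takes each multiple of $\mu/12$ strictly between these limits. There are at most $12d_0^{1/2}$ such points, so with probability tending to one $|F-f|\le\mu/12$ at all of them. Monotonicity then gives $\sup_x|F(x)-f(x)|\le\mu/6$. Combining this with (A15) yields $F(x+h)\le2F(x)+\mu$ for all $x$. □

*Proof of Theorem 3.* Since $R/n\to1$ in probability, Lemmas 3 and 4 show that $\mathrm{pr}(\hat{\mathcal S}=S)$ is at least the probability of (3.3), up to $o(1)$.

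For (a), fix $c'\in(2/c,1/2)$ and put $x=c'\kappa$. By (A1),

$$\mathrm{pr}(b>x)\le\sum_{k\ge1}\{d(xe^{1-x})^{1/2}\}^k\to0, \tag{A16}$$

because $d\le e^{\kappa/c}$ and $\kappa\to\infty$. The right-hand side of (3.3) is $\kappa\{1/2+o_p(1)\}$, so (a) follows.

Under Condition 5, the right-hand side of (3.3) is $\kappa/2+o_p(1)$. Lemma 1 then gives the lower bound in (b), and Theorem 1 gives the upper bound.

For (c), coefficient sequences satisfying both Condition 4 and (3.2) exist, so (b) shows that the required condition is $m_n\to0$. The normal tail formula gives

$$m_n\sim2(d-d_0)(\pi\kappa)^{-1/2}e^{-\kappa/4}. \tag{A17}$$

Hence $m_n\to0$ if and only if $\kappa+2\log\kappa-4\log d\to\infty$. This is equivalent to the stated condition. □

*Proof of Corollary 1.* Take $K=\max(d,\lceil n^{1/2}\rceil)$, which imposes no constraint. Conditions 1–4 and (3.2) hold for large $n$. Along subsequences with $d\le n^{1/4-\eta/2}$, Theorem 3(a) applies and both sides of the formula tend to one. Along subsequences with $d>n^{1/4-\eta/2}$, Condition 5 holds, and we apply Theorem 3(b) and (A17). □

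*Proof of Theorem 4.* For (a), $R/n\to1$ in probability, by the law of large numbers and $E\|P\epsilon\|^2=d_0$. Take $\mu^2=C_0\kappa d_0^{1/2}/4$ and $h=M\kappa/\mu$. Then $\mu\ge Mh$ and $F\le hd_0^{1/2}\le\mu$. By Lemma 3, it suffices to show that (3.3) and $\max_j|\beta^o_j-\beta_j|\le\mu$ hold with probability tending to one.

In case (i), $b$ is at most the squared norm of the projection of $\epsilon$ on to all the columns of $X$. Hence $Eb\le d=o(\kappa)$. Also $E\|\beta^o-\beta\|^2\le d_0/c_1=o(\mu^2)$. Markov's inequality gives both requirements.

In case (ii), the maximum exceeds $\mu$ with probability at most $2d_0\exp\{-c_1\mu^2/(2\nu^2)\}\to0$. Let $P_*$ be a projection of rank $k$, and let $g$ be an independent standard normal vector. For $0<s<1$,

$$E\exp\{s\epsilon'P_*\epsilon/(2\nu^2)\}=E\exp(s^{1/2}g'P_*\epsilon/\nu)\le E\exp(sg'P_*g/2)=(1-s)^{-k/2}.$$

Thus $\epsilon'P_*\epsilon/\nu^2$ satisfies (A1). The argument of (A16), applied to $b/\nu^2$, gives (3.3).

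For (b), all the relevant quantities depend on the data only through $X'X$, $X'\epsilon$ and $\|\epsilon\|$. By rotational invariance, their joint law is unchanged if $\epsilon$ is replaced by $\|\epsilon\|g/\|g\|$, with $g$ an independent standard normal vector. Condition on $X$ and $\|\epsilon\|$, and define standard units using $\|\epsilon\|/n^{1/2}$ in place of $\sigma$. The ratio of these two scales tends to one in probability, which the constant $2C_0$ accommodates.

The error vector is now $n^{1/2}g/\|g\|$. Hence $b$, $z^2$ and $R$ are their normal-theory versions multiplied by $1+O_p(n^{-1/2})$. This preserves the conclusion of (A16). Under Condition 5 we have $\kappa+\log d=o(n^{1/2})$, so it also preserves Lemma 1 and the relation $\kappa R/n=\kappa+o_p(1)$.

The remaining events used in Lemmas 2 and 4 involve only $P\epsilon$. Diaconis & Freedman (1987) show that, for $k\le n-4$, the first $k$ coordinates of a uniform point on the sphere of radius $n^{1/2}$ in $\mathbb R^n$ are within total variation distance $2(k+3)/(n-k-3)$ of a standard normal vector. Since $d_0=o(n)$, these events still have probability tending to one. The rest of the proofs is unchanged. □

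*Proof of Proposition 1.* We use (A10), with $t=(2\log d)^{1/2}$ and $\kappa=4t^2$. Uniformly in $\lambda$, $\mathrm{SSE}=n\{1+o_p(1)\}$. Also $z=\{1+o_p(1)\}t$, and $y_j=\{3+o_p(1)\}t$ uniformly over $S$. The statements below hold with probability tending to one.

The point $\lambda^*=1.05t$ belongs to $\Omega_0$. At this point $s_j=\{0.885/1.7+o_p(1)\}t$ on $S$, and (A11) gives $T<0$. For $\lambda\le\lambda^*$, every $j$ has $s_j|y_j|\le1.6t^2$, so

$$\partial T/\partial s_j=2ns_j/\mathrm{SSE}-\kappa/|y_j|<0.$$

All the $s_j$ are nondecreasing in $\lambda$, and those in $S$ increase strictly near $\lambda^*$. Thus $\lambda^*$ beats every smaller $\lambda$. A larger $\lambda$ outside $\Omega_0$ satisfies $\lambda\ge\min_{j\in S}y_j$. Then $s_j=\{3+o_p(1)\}t$ throughout $S$, and $T=\{5+o_p(1)\}d_0t^2>0$. This proves consistency.

For the count, the best point of $\Omega_0$ is $\lambda=z$. If $\kappa'\ge10t^2$, the empty model beats it, because deleting $S$ raises $n\log\mathrm{SSE}$ by at most $\{9+o_p(1)\}d_0t^2$.

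If $\kappa'<10t^2$, lower $\lambda$ to the second largest value $z_2$ of the $|y_j|$ with $j\notin S$. This adds one covariate. Each $s_j$ in $S$ equals $\{0.7/1.7+o_p(1)\}t$ and falls by $3.7(z-z_2)/1.7$. Hence $n\log\mathrm{SSE}$ falls by at least $d_0t(z-z_2)$. By classical extreme value theory, $t(z-z_2)$ has a standard exponential limit. Since $d_0/t^2\to\infty$, the fall exceeds $10t^2$, and the larger model wins. □
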